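# What Node Activity Reveals about a Poisson Temporal Graph: Two-Way Gaussian Reductions and Sharp Snapshot Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A temporal graph can be embedded cheaply by recording how active each node is in each snapshot and forgetting who interacted with whom. We study how much information survives. We consider snapshots with independent Poisson edge counts of arbitrary rates, in which every node has expected degree at least $C\varepsilon^{-3}\ln(n/(\varepsilon\delta))$. Given the expected degrees up to a factor $1\pm O(\varepsilon)$, a nodewise map turns the degree sequence into one Gaussian vector, with total variation error $\delta$. Its covariance is the normalized signless Laplacian, with edge weights changed by a factor $1-O(\varepsilon)$. A second map turns this vector back into the degree sequence with a $3\varepsilon$ fraction of endpoints dropped. If the minimum cut obeys the same logarithmic bound and the graph is spectrally far from bipartite, a slightly stronger Gaussian vector generates the degree sequence with nothing dropped. For fixed $\varepsilon$, the first map cannot exist at sublogarithmic degree.

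For expected degree $\omega(\ln n)$, we derive two sharp thresholds that hold for all algorithms. Two balanced communities of contrast $\lambda\in(0,1)$ become weakly recoverable at $n/\lambda^2$ snapshots. A random $D$-regular contact graph with $1\ll D\ll\sqrt n$ passes from almost no recovery to almost full recovery at $2D^2\ln(n/D)$ snapshots.

## 1 INTRODUCTION

Temporal graphs record interactions together with their times, and their embeddings are used for link prediction, recommendation and clustering. The LTGE method of Song et al. [1] reaches a billion edges through a drastic compression. It cuts time into $k$ snapshots and keeps a temporal-based bipartite graph (TBG), which joins each node to the snapshots in which it is active. The edges themselves are discarded. The analysis in [1] concerns how to factorize and update the resulting matrix. It leaves open what this matrix says about the graph, and how many snapshots a task requires.

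There is a natural guess. An edge raises the degrees of both endpoints, so the covariance of a degree sequence is a signless Laplacian. Each snapshot might therefore be worth one Gaussian sample with that covariance. Two obstacles stand in the way of a proof. First, there are $nk$ dependent counts, each of which may be only logarithmically large, so the errors of ordinary normal approximation add up to much more than one. Second, degrees have arithmetic structure that Gaussians lack. For example, they sum to an even number on every component.

In this paper, we prove the guess up to a factor $1\pm O(\varepsilon)$ in signal strength, for Poisson snapshots of at least logarithmic degree. Two signed kernels built from Hermite polynomials convert one model into the other exactly. We show that a small loss of signal makes their negative parts exponentially small, however the nodes depend on each other. An expansion over cuts accounts for the parity constraints.

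Our contributions are as follows.

- We map node activity to a Gaussian sketch for every rate matrix with at least logarithmic, approximately known expected degrees (Theorem 4.2). No regularity, expansion or low rank is assumed. The logarithm is necessary (Lemma 4.3).
- We map the sketch back to slightly thinned activity for the same graphs (Theorem 5.3). For graphs with logarithmic minimum cut that are spectrally far from bipartite, no thinning is needed (Theorem 5.4). Algorithms and lower bounds thus transfer between the two models.
- At superlogarithmic degree, we determine the number of snapshots needed to recover two balanced communities (Theorem 7.1) or a random regular contact graph (Theorem 7.3), including the leading constant. Neither number depends on how busy the snapshots are. For communities, $\Omega(n)$ snapshots are necessary at every density (Lemma 7.2).

**Roadmap.** Section 2 discusses earlier work and Section 3 defines the models. Sections 4 and 5 construct the two maps, and Section 6 gives their cost. Section 7 treats downstream tasks, and Section 8 concludes.

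## 2 RELATED WORK

**Embedding from Node Activity.** Qiu et al. [2] identify the matrices that random-walk embeddings implicitly factorize. For the TBG, [1] relates its similarity measure to preferential attachment when $k=1$. Bagrow and Lehmann [3] recover edge activity from node activity when the static graph is given. These works do not bound what an arbitrary algorithm can learn about an unknown graph.

**Network Tomography.** Estimating Poisson rates from sums of counts goes back to Vardi [4], who studies identifiability and moment estimators. Cao et al. [5] adopt a Gaussian working model, and Hazelton [6] works with the integer likelihood. Our theorems justify the Gaussian model in high dimension when the sums are degrees. Liebenau and Wormald [7] approximate the degree sequence of $G(n,p)$ through binomial variables, but that model has equal edge probabilities.

**Comparison of Experiments.** Classical Poisson–Gaussian couplings [8, 9] concern independent counts and have error polynomial in the inverse mean. Applied to $nk$ counts one at a time, they require means polynomial in $nk$. Teh and Polyanskiy [10] compare distances after scalar Poisson and Gaussian channels.

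The closest work in technique is that of Lou, Bresler and Pananjady [11, 12]. We take from them the strategy of finding a signed kernel and then removing its negative part. Their entrywise reductions treat coordinates that are independent given the parameter, whereas ours may be perfectly correlated. The formal representation of Hermite distributions as normal mixtures of Poisson laws is classical [13, 14]. It is only formal here, since a rate matrix is usually indefinite. To our knowledge, no dimension-uniform reduction between these models was known.

## 3 PROBLEM FORMULATION

### 3.1 Preliminaries

Let $V=\{1,\dots,n\}$ with $n\ge2$. A *rate matrix* $\mathbf A$ is symmetric and entrywise nonnegative. A snapshot has $\mathrm{Poisson}(A_{uv})$ edges between $u<v$ and $\mathrm{Poisson}(A_{uu}/2)$ loops at $u$, all independent. The *activity* $X_u$ is the degree of $u$, with loops counted twice. Its mean is $\rho_u=\sum_vA_{uv}$. Different snapshots are independent given their rates.

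We take timestamps at snapshot resolution. If snapshot $j$ has timestamp $t_j>0$, the TBG weight between node $u$ and that snapshot is $t_j$ times the activity of $u$. So the TBG carries the same information as the $k$ activity vectors, and the embeddings of [1] are computed from them.

**Definition 3.1.** For positive scales $b=(b_u)$ and $\mathbf B=\operatorname{diag}(b)$, the *Gaussian sketch* of $\mathbf A$ is
$$N_{\mathbf A,b}=\mathcal N\big(\mathbf B^{-1}\rho,\ \mathbf I+\mathbf B^{-1}\mathbf A\mathbf B^{-1}\big),$$
whenever this covariance is positive semidefinite.

At $b_u^2=\rho_u$ the covariance is the normalized signless Laplacian. Since $\operatorname{diag}(\rho)+\mathbf A\succeq0$, the sketch exists whenever $b_u^2\ge\rho_u$ for all $u$.

**Notations.** Throughout, $0<\varepsilon\le1/10$ and $0<\delta<1$. The letters $c,C$ denote positive absolute constants that may change between lines, and $C_0$ is a sufficiently large absolute constant. "Within $\delta$" refers to total variation distance.

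| Notation | Description |
|---|---|
| $P_{\mathbf A}$ | Law of the activity vector $X$ |
| $P^q_{\mathbf A}$ | Its law when each endpoint is counted independently with probability $q$ |
| $\tau$ | $C_0\varepsilon^{-3}\ln(n/(\varepsilon\delta))$ |
| $A(S,U)$, $\rho(S)$ | $\sum_{u\in S,v\in U}A_{uv}$ and $\sum_{u\in S}\rho_u$ |
| $\operatorname{cut}(S)$ | $A(S,V\setminus S)$ |
| $\phi$, $p_m$ | Standard normal density and $\mathrm{Poisson}(m)$ mass function |
| $\lVert\mu\rVert_1$ | Total absolute mass of a signed measure |

### 3.2 Generating Functions and Hermite Polynomials

The generating function of $P_{\mathbf A}$ is $\mathbb E\prod_uz_u^{X_u}=\exp(\frac12\sum_{u,v}A_{uv}(z_uz_v-1))$. Thinning replaces $z_u-1$ by $q(z_u-1)$, so $P^q_{\mathbf A}$ has generating function
$$F_q(z)=\exp\Big(q\rho^\top(z-\mathbf 1)+\tfrac{q^2}2(z-\mathbf 1)^\top\mathbf A(z-\mathbf 1)\Big).\tag{1}$$
Expanding the squares verifies the identity
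$$\ln F_q(z)=-\frac q2\sum_u\rho_u(1-z_u^2)-\frac{q(1-q)}2\sum_u\rho_u(1-z_u)^2-\frac{q^2}2\sum_{u<v}A_{uv}(z_u-z_v)^2.\tag{2}$$
Only the last term couples different nodes, and it is nonpositive for real $z$. This is what allows arbitrary graphs.

The Hermite polynomials are defined by $e^{wt-t^2/2}=\sum_{x\ge0}\mathrm{He}_x(w)t^x/x!$. They satisfy
$$\mathrm{He}_x(-w)=(-1)^x\mathrm{He}_x(w),\qquad \mathrm{He}_x(w)>0\ \text{ for }w>2\sqrt x,\qquad|\mathrm{He}_x(w)|\le\sqrt{x!}\,e^{w^2/4}.\tag{3}$$
The second fact holds because the zeros are the eigenvalues of the tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{x-1}$. The third is Indritz's inequality [15].

For $r\ge0$, put
$$h(r)=r^2\ln r-\tfrac12(r^2-1)\ge0,\qquad g(r)=h(r)-(r-1)^2.$$
The function $g$ is increasing, with $g(1)=g'(1)=g''(1)=0$ and $g'''(r)=2/r$. Hence
$$g(1-t)\le-t^3/3,\qquad g(1+t)\ge t^3/6\qquad(0\le t\le1).\tag{4}$$

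Finally, suppose a signed measure of total mass one is written as $\mu=\mu'+\mu''$, with $\mu'$ nonnegative and nonzero. The mass of $\mu'$ differs from one by at most $\|\mu''\|_1$, so
$$\big\|\mu-\mu'/\|\mu'\|_1\big\|_1\le2\|\mu''\|_1.\tag{5}$$

## 4 FROM ACTIVITY TO A GAUSSIAN SKETCH

### 4.1 The Algorithm

For one node with scale $b$, define
$$T(x,y)=\phi(y)\,b^{-x}\,\mathrm{He}_x(y+b).$$
The generating function of the Hermite polynomials gives
$$\int T(x,y)e^{isy}\,dy=(1+is/b)^xe^{-s^2/2}.\tag{6}$$
In particular, $T(x,\cdot)$ has total mass one. It takes negative values, so we keep only a region where (3) guarantees positivity.

> **Algorithm 1: ToSketch**
>
> **Input:** activity $X$, scales $b$. **Output:** a real vector $Y$.
>
> Independently for each $u$, draw $Y_u$ from the density proportional to $\phi(y)\,\mathrm{He}_{X_u}(y+b_u)$ on $\{y:y+b_u>2\sqrt{X_u}\}$.

Let $\beta(x)=\int_{y+b\le2\sqrt x}|T(x,y)|\,dy$ be the discarded mass. The next lemma bounds it against the weight $\pi(x)=\exp(-\rho\,h(\sqrt{x/\rho}))$.

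**Lemma 4.1.** *If $b\ge1$ and $0<\rho\le(1-\varepsilon)b^2$, then $\sum_{x\ge0}\beta(x)\pi(x)\le Cb^4\varepsilon^{-2}e^{-c\varepsilon^3b^2}$.*

*Proof.* Put $w=y+b$ and $r=\sqrt x/b$. By (3) and the Gaussian tail bound,
$$\beta(x)\le\frac{\sqrt{x!}\,e^{b^2/2}}{b^x\sqrt{2\pi}}\int_{w\le2\sqrt x}e^{-(w-2b)^2/4}\,dw\le\frac{\sqrt2\,e^{-b^2(1-r)_+^2}}{\sqrt{p_{b^2}(x)}}.$$
Since $x!\le e(1+x)(x/e)^x$, it follows that
$$\beta(x)\le C(1+x)\exp\big(b^2[h(r)-(1-r)_+^2]\big).$$

If $r<1-\varepsilon/8$, the exponent is $b^2g(r)\le-c\varepsilon^3b^2$ by (4). Also $\pi(x)\le1$ and $x\le b^2$. These terms contribute at most $Cb^4e^{-c\varepsilon^3b^2}$.

Otherwise $x\ge x_0=(1-\varepsilon/4)b^2$. With $\eta=1-\rho/b^2\ge\varepsilon$, we have
$$\beta(x)\pi(x)\le C(1+x)\exp\Big(\frac x2\ln(1-\eta)+\frac{\eta b^2}2\Big).$$
At $x_0$, this exponent is at most $\frac{b^2}2[\eta-(1-\eta/4)(\eta+\eta^2/2)]\le-\varepsilon^2b^2/16$. It falls by at least $\varepsilon/2$ with each further unit of $x$. Summing proves the lemma. □

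**Theorem 4.2.** *For every rate matrix with $\tau\le\rho_u\le(1-\varepsilon)b_u^2$ for all $u$, Algorithm 1 maps $P_{\mathbf A}$ to a law within $\delta$ of $N_{\mathbf A,b}$.*

*Proof.* Subscripts indicate the parameters of a node. Fix $S\subseteq V$ and values $(x_u)_{u\in S}$. Take $z_u=\sqrt{x_u/\rho_u}$ on $S$ and $z_u=1$ elsewhere, with $0^0=1$. Markov's inequality and (2) give
$$\Pr(X_u=x_u\text{ for all }u\in S)\le F_1(z)\prod_{u\in S}z_u^{-x_u}\le\prod_{u\in S}\pi_u(x_u).$$
Expanding the product over subsets therefore yields
$$\mathbb E\prod_u\big(1+2\beta_u(X_u)\big)\le\prod_u\Big(1+2\sum_x\beta_u(x)\pi_u(x)\Big)\le1+\delta.\tag{7}$$
For the last step, Lemma 4.1 bounds each sum by $C\varepsilon^{-8}e^{-c\varepsilon^3\tau}\le\delta/(4n)$.

By (5), each $T_u(X_u,\cdot)$ is the sampling law of Algorithm 1 plus a signed measure of norm at most $2\beta_u(X_u)$. So (7) shows that $\mathbb E\bigotimes_uT_u(X_u,\cdot)$ is a finite signed measure, at norm distance at most $\delta$ from the output law. By (6) and (1), its Fourier transform is
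$$e^{-\|s\|^2/2}F_1(\mathbf 1+i\mathbf B^{-1}s)=\exp\Big(is^\top\mathbf B^{-1}\rho-\tfrac12s^\top(\mathbf I+\mathbf B^{-1}\mathbf A\mathbf B^{-1})s\Big).$$
Hence it equals $N_{\mathbf A,b}$. □

### 4.2 Necessity of Logarithmic Degree

**Lemma 4.3.** *Fix $\varepsilon$, let $n\to\infty$ be even, and let all scales equal $b\ge1$ with $b^2=o(\ln n)$. Consider the rate matrices with $(1-2\varepsilon)b^2\le\rho_u\le(1-\varepsilon)b^2$. Every randomized map from $P_{\mathbf A}$ to $N_{\mathbf A,b}$ that does not depend on $\mathbf A$ has worst-case error $1-o(1)$.*

*Proof.* Take a perfect matching. Independently, make each edge *low*, with rate $(1-2\varepsilon)b^2$, with probability $p=e^{-\varepsilon b^2}/4$. Give the other edges rate $(1-\varepsilon)b^2$.

For a Poisson count, the likelihood ratio in favor of the low rate is at most $e^{\varepsilon b^2}$. Given $X$, the edges are therefore independently low with probability at most $1/4$. By Hoeffding's inequality, any rule based on $X$ has probability $o(1)$ of selecting at least $\sqrt n$ edges of which at least half are low.

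Given the sketch, select an edge if its first endpoint has $Y_u\le(1-2\varepsilon)b-t$, where $t=b+3/\varepsilon$. On this region the likelihood ratio is at least $e^{\varepsilon bt}\ge20e^{\varepsilon b^2}$, so a selected edge is low with probability at least $5/6$. Edges are selected independently with probability $n^{-o(1)}$. The same task thus succeeds with probability $1-o(1)$. □

## 5 A REVERSE METHOD: FROM THE SKETCH TO ACTIVITY

Theorem 4.2 transfers algorithms. To transfer lower bounds, we must generate activity from the sketch.

**Example.** If the graph is a single edge, then $X_1=X_2$ always. The sketch of Theorem 4.2 has correlation at most $1-\varepsilon$, so processing its coordinates separately cannot reproduce this equality. Slight thinning removes such exact constraints. In a well-connected graph far from bipartite, we will see that the only constraint that matters is the parity of $\sum_uX_u$.

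### 5.1 The Algorithm

For one node with scale $a$, define
$$R(w,x)=e^{-aw+a^2/2}\frac{a^x\mathrm{He}_x(w)}{x!},\qquad G_z(w)=\sum_{x\ge0}R(w,x)z^x=e^{aw(z-1)-a^2(z^2-1)/2}.$$
Since $G_1=1$, the measure $R(w,\cdot)$ has total mass one. For $w>0$, let $\Psi(w,\cdot)$ be its normalized restriction to $0\le x<w^2/4$. This is a probability law by (3).

> **Algorithm 2: ToActivity**
>
> **Input:** sketch $Y$, scales $b$, parameter $q\in(0,1]$. **Output:** an integer vector $X$.
>
> 1. Set $a=qb$ and $W=Y+a$. If some $W_u\le0$, return the zero vector.
> 2. If $q<1$, draw $X$ from $\bigotimes_u\Psi_u(W_u,\cdot)$.
> 3. If $q=1$, draw $X$ from this product conditioned on $\sum_uX_u$ being even.

We have $G_z(y+a)=e^{ay(z-1)-a^2(z-1)^2/2}$. For $Y\sim N_{\mathbf A,b}$, the Gaussian moment generating function and (1) give
$$\mathbb E\prod_uG_{z_u}(W_u)=F_q(z).\tag{8}$$
Gaussian exponential moments justify differentiating at $z=0$ under the expectation. Thus
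$$P^q_{\mathbf A}(x)=\mathbb E\prod_uR_u(W_u,x_u).\tag{9}$$
We also record the reflection identities
$$R(w,x)=(-1)^xe^{-2aw}R(-w,x),\qquad G_z(w)=e^{-2aw}G_{-z}(-w).\tag{10}$$

### 5.2 Error Analysis

Let $\alpha(w)=\sum_{x\ge w^2/4}|R(w,x)|$. We dominate it by the functions $G_z$, whose joint expectations are known from (8).

**Lemma 5.1.** *Let $a\ge1$ and $m\ge(1+\varepsilon)a^2$. There is a finitely supported nonnegative measure $\nu$ on $[-1,1]$ such that*
$$\alpha(w)\le\int G_z(w)\,d\nu(z)\ \text{ for all }w,\qquad\int e^{-m(1-z^2)/2}\,d\nu(z)\le Ca^2\varepsilon^{-1}e^{-c\varepsilon^3a^2}.$$

*Proof.* By (10), it suffices to treat $w\ge0$ and then add the mirror image of $\nu$. Write $w=2ar$ and $s=\max(r,1)$. By (3),
$$|R(w,x)|\le e^{a^2(r-1)^2}\sqrt{p_{a^2}(x)}.$$
For $x\ge a^2r^2$ we have $\sqrt{p_{a^2}(x)}\le e^{-a^2h(s)}\sqrt{p_{a^2s^2}(x)}$. Cauchy–Schwarz with weights $(1+x)^2$ gives $\sum_x\sqrt{p_{a^2s^2}(x)}\le Ca^2s^2$. Hence
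$$\alpha(w)\le Ca^2s^2\exp\big(a^2[(r-1)^2-h(s)]\big).$$

Let $t=\varepsilon/16$, and suppose first that $r\ge1+t$. The function $r^2e^{-g(r)/2}$ is bounded on $[1,\infty)$, so (4) gives $\alpha(w)\le Ca^2e^{-a^2t^3/12}$. Place this much mass at $z=1$.

Now suppose $0\le r<1+t$, so that $\alpha(w)\le Ca^2e^{a^2(r-1)^2}$. Some point $z$ of the grid $\{1-t,1-2t,\dots\}\cap[0,1]$ is within $2t$ of $r$, and
$$e^{a^2(r-1)^2}=G_z(w)\exp\big(a^2[(r-z)^2+(1-z^2)/2]\big).$$
Place mass $Ca^2\exp(a^2[4t^2+(1-z^2)/2])$ at each grid point. This proves the first claim.

On the grid, $1-z^2\ge t$. Each of its at most $1/t$ points thus contributes at most
$$Ca^2e^{a^2(4t^2-\varepsilon t/2)}=Ca^2e^{-\varepsilon^2a^2/64}$$
to the second integral. Adding the mass at $z=1$ proves the second claim. □

Split $R=K^++K^-+K^0$, where
$$K^+(w,x)=\mathbb 1\{w>0\}\Psi(w,x),\qquad K^-(w,x)=(-1)^xe^{-2aw}K^+(-w,x).$$
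By (5) and (10), the three parts have norms at most $G_1(w)$, $G_{-1}(w)$ and $2\alpha(w)$, respectively. Expanding (9) gives
$$P_{\mathbf A}^q=\sum_{S\cap M=\emptyset}Q_{S,M},$$
where $Q_{S,M}$ uses $K^-$ on $S$, $K^0$ on $M$, and $K^+$ on $U=V\setminus(S\cup M)$.

**Lemma 5.2.** *Suppose the sketch exists, and that $q\rho_u\ge(1+\varepsilon)a_u^2$ and $\tau\le\rho_u\le3a_u^2$ for all $u$. Then, with $\kappa=c\varepsilon^3\le1$,*
$$\|Q_{S,M}\|_1\le\exp\big(-2\kappa\rho(M)-2q(1-q)\rho(S)-2q^2A(S,U)\big).$$

*Proof.* Take $\nu_u$ from Lemma 5.1 with $m=q\rho_u$. Since $a_u^2\ge\rho_u/3\ge\tau/3$, a large $C_0$ absorbs the prefactor, and
$$2\int e^{-q\rho_u(1-z^2)/2}\,d\nu_u(z)\le e^{-2\kappa\rho_u}.\tag{11}$$
Set $z_u=1$ on $U$ and $z_u=-1$ on $S$. The three norm bounds and (8) give
$$\|Q_{S,M}\|_1\le2^{|M|}\int F_q(z)\prod_{u\in M}d\nu_u(z_u).$$
In (2), keep the first sum on $M$, the second on $S$, and the third on pairs between $S$ and $U$. All other terms are nonpositive. Now apply (11). □

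**Theorem 5.3.** *Let $q=1-3\varepsilon$. For every rate matrix with $\rho_u\ge\tau$ and $(1-2\varepsilon)b_u^2\le\rho_u\le(1-\varepsilon)b_u^2$ for all $u$, Algorithm 2 maps $N_{\mathbf A,b}$ to a law within $\delta$ of $P^q_{\mathbf A}$.*

*Proof.* Here $q\rho_u/a_u^2\ge(1-2\varepsilon)/(1-3\varepsilon)\ge1+\varepsilon$ and $\rho_u\le a_u^2/q^2\le3a_u^2$. Since $2q(1-q)\ge4\varepsilon$, Lemma 5.2 gives
$$\|P^q_{\mathbf A}-Q_{\emptyset,\emptyset}\|_1\le\prod_u\big(1+e^{-2\kappa\rho_u}+e^{-4\varepsilon\rho_u}\big)-1\le\delta.$$
The output law is $Q_{\emptyset,\emptyset}$ with its missing mass, which is at most $\delta$, placed at zero. Its norm distance from $P^q_{\mathbf A}$ is at most $2\delta$, which is total variation distance $\delta$. □

Theorems 4.2 and 5.3 together place one Gaussian experiment between activity and slightly thinned activity:
$$P_{\mathbf A}\ \longrightarrow\ N_{\mathbf A,b}\ \longrightarrow\ P_{\mathbf A}^{1-3\varepsilon}.$$
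This covers bipartite graphs, disconnected graphs and arbitrarily uneven degrees. We next remove the thinning.

**Theorem 5.4.** *Suppose that $(1+\varepsilon)b_u^2\le\rho_u\le2b_u^2$ for all $u$, that $\mathbf I+\mathbf B^{-1}\mathbf A\mathbf B^{-1}\succeq0$, and that $\operatorname{cut}(S)\ge\tau$ for all $S\ne\emptyset,V$. Then Algorithm 2 with $q=1$ maps $N_{\mathbf A,b}$ to a law within $\delta$ of $P_{\mathbf A}$.*

For $b_u^2=\rho_u/(1+\varepsilon)$, the second condition says that the normalized adjacency matrix has no eigenvalue below $-1/(1+\varepsilon)$. This is what we mean by spectrally far from bipartite.

*Proof.* First, we show that only two terms of the expansion matter. Lemma 5.2 applies because $\rho_u\ge\operatorname{cut}(\{u\})\ge\tau$. Since $\operatorname{cut}(S)\le A(S,U)+\rho(M)$, it gives
$$\|Q_{S,M}\|_1\le e^{-\kappa\rho(M)-\kappa\operatorname{cut}(S)}.$$
For each integer $j\ge1$, a connected weighted graph has at most $n^{2j}$ cuts of weight at most $j$ times the minimum [16]. Therefore
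$$\sum_{S\ne\emptyset,V}e^{-\kappa\operatorname{cut}(S)}\le\sum_{j\ge1}2n^{2j+2}e^{-\kappa j\tau}\le4n^4e^{-\kappa\tau},$$
and
$$\|P_{\mathbf A}-Q_{\emptyset,\emptyset}-Q_{V,\emptyset}\|_1\le(1+e^{-\kappa\tau})^n(2+4n^4e^{-\kappa\tau})-2\le\delta/2.\tag{12}$$

Next, we identify their sum. Let $\boldsymbol\Sigma$ be the covariance of $W$. Its mean is $b+\mathbf B^{-1}\rho=\boldsymbol\Sigma b$. So $e^{-2b^\top W}$ has expectation one, and reweighting by it moves the mean to $-\boldsymbol\Sigma b$. The reweighted law of $-W$ is thus the original law of $W$. By the definition of $K^-$,
$$Q_{V,\emptyset}(x)=(-1)^{\sum_ux_u}Q_{\emptyset,\emptyset}(x).$$
The two terms add up to $2Q_{\emptyset,\emptyset}$ on vectors with even sum, and to zero elsewhere.

Finally, we compare this sum with the output. For $W>0$, let $f(W)$ be the probability of an even sum under $\bigotimes_u\Psi_u(W_u,\cdot)$. It is positive because the zero vector has positive mass. The algorithm multiplies the even part by $1/f(W)$ instead of $2$, a change of norm
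$$|1-2f(W)|=\prod_u\Big|\sum_x(-1)^x\Psi_u(W_u,x)\Big|\le\min\big\{1,\ e^{-2b_1W_1}+2\alpha_1(W_1)\big\}.$$
By (8), (2) and (11), $\mathbb E\,2\alpha_1(W_1)\le e^{-2\kappa\tau}$. Each $Y_u$ has mean $\rho_u/b_u$ and variance at most $2\rho_u/b_u^2$, so $\Pr(Y_u<0)\le e^{-\rho_u/4}$. When $Y\ge0$, we have $W\ge b$ and $e^{-2b_1W_1}\le e^{-\tau}$. The output law therefore differs from $Q_{\emptyset,\emptyset}+Q_{V,\emptyset}$ in norm by at most
$$ne^{-\tau/4}+e^{-\tau}+e^{-2\kappa\tau}\le\delta/2.$$
Together with (12), this proves the theorem. □

## 6 COMPLEXITY ANALYSIS

We count real arithmetic operations. Polynomial time means polynomial in $n$, $k$, $\sum_ub_u^2$ and $1/\delta$. Neither algorithm has access to $\mathbf A$.

The three-term recurrence evaluates $\mathrm{He}_x$ in $O(1+x)$ operations. The density in Algorithm 1 is a Gaussian times positive linear factors on a half-line. It is therefore one-dimensional and log-concave, and can be sampled to the required accuracy in polynomial time.

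Algorithm 2 tabulates $\Psi_u$ in $O(1+W_u^2)$ operations and imposes parity by a two-state dynamic program. Its expected cost is $O(\sum_u\rho_u)$, which is linear in the expected number of edges.

For $k$ snapshots, we apply the maps separately, with total error $k\delta$. The rates may differ between snapshots. Any decision rule can then be composed with either map, and its success probability changes by at most $k\delta$.

## 7 DOWNSTREAM TASKS

In this section, all snapshots share one rate matrix, every node has the same known expected degree $\rho$, and $k$ is at most polynomial in $n$. Except in Lemma 7.2, we assume $\rho/\ln n\to\infty$.

With $b_u^2=\rho/\gamma$, the centered sketch is $\mathcal N(0,\mathbf I+\gamma\mathbf A/\rho)$. Fix $\varepsilon$ and take $\delta=1/(nk)$. With total error $1/n$, the following transfers hold.

- An algorithm for the sketch at $\gamma=1-\varepsilon$ gives one for activity, by Theorem 4.2.
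- A lower bound at $\gamma=1+\varepsilon$ holds for activity, by Theorem 5.4, if the sketch exists and the minimum cut is $\Omega(\rho)$.

### 7.1 Community Recovery

Let $n$ be even, let $\sigma\in\{\pm1\}^n$ be uniform subject to $\sum_u\sigma_u=0$, and fix $\lambda\in(0,1)$. Set
$$A_{uv}=\frac\rho n(1+\lambda\sigma_u\sigma_v),\qquad \mathbf v=\sigma/\sqrt n.$$
An estimator outputs a unit vector $\hat{\mathbf v}$, such as a normalized coordinate of an embedding.

**Theorem 7.1.** *Let $\rho/\ln n\to\infty$ and $k/n\to\zeta<\infty$. If $\zeta\lambda^2<1$, every estimator based on activity has $\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2\to0$. If $\zeta\lambda^2>1$, a polynomial-time estimator has $\liminf\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2>0$.*

*Proof.* Here $\mathbf A\succeq0$, and every cut is at least $(1-\lambda)\rho/2$. Rescaling the direction $\mathbf 1$ turns the centered sketch into $\mathcal N(0,\mathbf I+\theta\mathbf v\mathbf v^\top)$, where $\theta=\gamma\lambda$.

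If $\zeta\lambda^2>1$, choose $\gamma=1-\varepsilon$ with $\zeta\theta^2>1$. By Paul [17], the squared correlation of the top sample eigenvector with $\mathbf v$ converges to $(1-1/(\zeta\theta^2))/(1+1/(\zeta\theta))>0$.

If $\zeta\lambda^2<1$, choose $\gamma=1+\varepsilon$ with $\theta<1$ and $\zeta\theta^2<1$. We follow the noise-conditioning method of Perry et al. [18]. Draw $\mathbf v'$ from the posterior and put $r=\langle\mathbf v,\mathbf v'\rangle$. Since
$$\mathbb E\langle\hat{\mathbf v},\mathbf v\rangle^2\le\mathbb E\big\|\mathbb E[\mathbf v\mathbf v^\top\mid\text{data}]\big\|_F\le(\mathbb Er^2)^{1/2},$$
it suffices to show that $r\to0$ in probability.

Let $L_{\mathbf v}$ be the likelihood ratio against standard Gaussian data, whose expectation we write as $\mathbb E_0$. Let $\bar L$ be its prior average. The triple $(\mathbf v,\mathbf v',\text{data})$ has density $L_{\mathbf v}L_{\mathbf v'}/\bar L$ with respect to two independent prior draws and null data. Also $\Pr(\bar L\le1/n)\le1/n$. So for fixed $\eta>0$, and events $\Gamma_{\mathbf v}$ of probability $1-o(1)$ under signal $\mathbf v$,
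$$\Pr(|r|\ge\eta)\le o(1)+n\,\mathbb E_{\rm prior}\Big[\mathbb 1\{|r|\ge\eta\}\,\mathbb E_0\big[L_{\mathbf v}L_{\mathbf v'}\mathbb 1_{\Gamma_{\mathbf v}\cap\Gamma_{\mathbf v'}}\big]\Big].\tag{13}$$
Under independent prior draws, the value $r=4j/n-1$ has probability
$$\binom{n/2}{j}^2\Big/\binom n{n/2}\le(n+1)e^{-nr^2/2}.\tag{14}$$

Let $s_{\mathbf v}=k^{-1}\sum_j\langle\mathbf v,Y_j\rangle^2$, and let $\Gamma_{\mathbf v}$ be the event $|s_{\mathbf v}-1-\theta|\le k^{-1/4}$. We may assume $k\to\infty$ by adding samples. On $\Gamma_{\mathbf v}\cap\Gamma_{\mathbf v'}$,
$$L_{\mathbf v}L_{\mathbf v'}=\exp\big(k[\theta-\ln(1+\theta)]+o(k)\big).$$
For $0\le t<1$,
$$\mathbb E_0\exp\Big(\frac{kt(s_{\mathbf v}+s_{\mathbf v'})}{2(1+t)}\Big)=(1+t)^k(1-t^2r^2)^{-k/2}.$$
By Markov's inequality, the inner expectation in (13) is at most
$$\exp\Big(k\big[x-\ln(1+x)-\tfrac12\ln(1-t^2r^2)\big]+o(k)\Big),\qquad x=\frac{\theta-t}{1+t}.$$
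Choose $t=\theta/(1+\theta r^2)$, so that $x=\theta^2r^2/(1+\theta+\theta r^2)$. Since $\theta<1$, the bracket is at most
$$\frac{x^2}2+\frac{t^2r^2}{2(1-t^2r^2)}\le\frac{\theta^2r^2}2\Big(\frac{\theta r^2}{1+\theta r^2}+\frac1{1+\theta r^2}\Big)=\frac{\theta^2r^2}2.$$
As $\zeta\theta^2<1$, (14) shows that the right side of (13) tends to zero. □

A linear number of snapshots remains necessary when they are sparse.

**Lemma 7.2.** *For any $\rho=\rho(n)>0$, the impossibility in Theorem 7.1 holds whenever $\zeta<(1-\lambda^2)/(2\lambda^2)$.*

*Proof.* The number $m$ of edges in a snapshot is independent of $\sigma$. Given $m$, the edges are independent ordered pairs with law $(1+\lambda\sigma_u\sigma_v)/n^2$. Activity is equivalent to the shuffled list $u_1,\dots,u_{2m}$ of endpoints. Its density against a uniform list is
$$L_\sigma=\sum_{j=0}^m\lambda^j\frac{\binom mj}{\binom{2m}{2j}}\sum_{|J|=2j}\prod_{i\in J}\sigma_{u_i}.$$
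Terms with different sets $J$ are orthogonal, so
$$\mathbb E_0L_\sigma L_{\sigma'}=\sum_j\frac{\binom mj^2}{\binom{2m}{2j}}(\lambda r)^{2j}\le\frac1{1-\lambda^2r^2}\le\exp\Big(\frac{\lambda^2r^2}{1-\lambda^2}\Big).$$
Multiply over the $k$ snapshots, and apply (13) and (14) with this null model and no conditioning events. □

In this model, therefore, no embedding of the TBG correlates with the communities when $k=o(n)$, however many edges are observed.

### 7.2 Link Prediction and Recommendation

Let $\mathbf H$ be the adjacency matrix of a uniformly random $D$-regular graph, and let $\mathbf A=(\rho/D)\mathbf H$. Future interactions occur only along edges of $\mathbf H$, so predicting them amounts to finding these edges.

**Theorem 7.3.** *Let $D\to\infty$, $D=o(\sqrt n)$ and $\rho/\ln n\to\infty$. Put $k^*=2D^2\ln(n/D)$ and fix $\eta\in(0,1)$.*

1. *If $k\ge(1+\eta)k^*$, a polynomial-time estimator based on activity misclassifies $o(nD)$ node pairs in expectation.*
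2. *If $k\le(1-\eta)k^*$, every list of $O(nD)$ pairs computed from activity contains $o(nD)$ edges in expectation.*

*Proof.* The centered sketch is $\mathcal N(0,\mathbf I+\theta\mathbf H)$ with $\theta=\gamma/D$. With probability $1-o(1)$, all nontrivial eigenvalues of $\mathbf H$ are $O(\sqrt D)$ in absolute value [19]. For part 2, condition on this event. The sketch then exists, and every cut is at least $\rho/3$. Since $\varepsilon$ is arbitrarily small, it suffices to prove both parts for the sketch with threshold $k_\gamma=k^*/\gamma^2$.

For part 1, report $\{u,v\}$ when its sample covariance exceeds $t=(1-\xi)\theta$, where $\xi>0$ is fixed and small enough that $(1-\xi)^2(1+\eta)>1$. A non-edge has $\mathbb Ee^{tY_uY_v}=(1-t^2)^{-1/2}$, so it is reported with probability at most
$$e^{-(1-o(1))kt^2/2}=o(D/n).$$
By Chebyshev's inequality, an edge is missed with probability $O(1/(k\theta^2))=o(1)$.

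For part 2, we use an information-budget argument of the kind used for all-or-nothing transitions [20, 21]. There are $\exp(\frac{nD}2\ln\frac nD+O(nD))$ regular graphs in this range [22]. The mean divergence of one sample from $\mathcal N(0,\mathbf I)$ is
$$J=-\tfrac12\mathbb E\ln\det(\mathbf I+\theta\mathbf H)=(1+o(1))\frac{\gamma^2n}{4D}.$$
Here we used $\operatorname{tr}\mathbf H=0$, $\operatorname{tr}\mathbf H^2=nD$ and the eigenvalue bound. The entropy of $\mathbf H$ is thus $(1+o(1))k_\gamma J$.

Let $d_j\ge0$ be the mean divergence from $\mathcal N(0,\mathbf I)$ of the law of $Y_{j+1}$ given $Y_1,\dots,Y_j$. Then
$$I(\mathbf H;Y_{j+1}\mid Y_1,\dots,Y_j)=J-d_j.$$
The left side is nonincreasing in $j$, because the samples are independent and identically distributed given $\mathbf H$. So $d_j$ is nondecreasing.

Fix $\eta'>0$ and take $k'=\lceil(1+\eta')k_\gamma\rceil$. With $k'$ samples, the estimator of part 1 has average error probability $o(D/n)$ per pair. Binary Fano's inequality and concavity of entropy bound the posterior entropy by $o(nD\ln(n/D))$. The chain rule now gives
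$$\sum_{j<k'}d_j\le(\eta'+o(1))k_\gamma J.$$
For $k\le(1-\eta)k_\gamma$, monotonicity yields $d_k\le(\eta'/\eta+o(1))J$. Since $\eta'$ is arbitrary, $d_k=o(n/D)$.

Let $\mathbf M=\mathbb E[\mathbf H\mid Y_1,\dots,Y_k]$. It has trace zero and spectral norm at most $D$. Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ with $f(y)=\frac\theta4y^\top\mathbf My$. Using $-\ln(1-x)\le x+x^2$ for $|x|\le0.6$, we obtain
$$d_k\ge\mathbb E\Big[\frac{\theta^2}4\|\mathbf M\|_F^2+\frac12\ln\det\Big(\mathbf I-\frac\theta2\mathbf M\Big)\Big]\ge\frac{\theta^2}8\mathbb E\|\mathbf M\|_F^2.$$
Hence $\mathbb E\|\mathbf M\|_F^2=o(nD)$. By Cauchy–Schwarz, a list of $O(nD)$ pairs contains at most $O(\sqrt{nD})\,\mathbb E\|\mathbf M\|_F=o(nD)$ edges in expectation. □

In particular, below the threshold, every rule that recommends $D$ partners to each node has average precision tending to zero.

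## 8 CONCLUSION AND DISCUSSION

For Poisson snapshots of at least logarithmic degree, one column of the TBG is worth one Gaussian sample from the normalized signless Laplacian. This holds up to a factor $1\pm O(\varepsilon)$ in signal strength, together with slight thinning on graphs that are poorly connected or nearly bipartite. It explains why activity can support an embedding. It also shows that, in the models of Section 7, the limiting resource is the number of snapshots rather than the number of edges.

The results have three limits. First, the reductions require independent Poisson edge counts. Second, they require logarithmic activity at every node, which sparse benchmarks such as those in [1] do not have. In that regime we prove only Lemma 7.2. Third, timestamps finer than a snapshot can carry extra information: two nodes with one interaction each and the same exact timestamp are visibly adjacent. Extending the comparison to such timestamps, and to edges that depend on earlier edges, remains open.

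## REFERENCES

[1] Y. Song et al. Efficient graph embedding generation and update for large-scale temporal graph. *PVLDB* 18.

[2] J. Qiu, Y. Dong, H. Ma, J. Li, K. Wang, J. Tang. Network embedding as matrix factorization. *WSDM*, 2018.

[3] J. Bagrow, S. Lehmann. Recovering lost and absent information in temporal networks. arXiv:2107.10835.

[4] Y. Vardi. Network tomography: estimating source-destination traffic intensities from link data. *JASA* 91, 1996.

[5] J. Cao, D. Davis, S. Vander Wiel, B. Yu. Time-varying network tomography: router link data. *JASA* 95, 2000.

[6] M. Hazelton. Network tomography for integer-valued traffic. *Ann. Appl. Stat.* 9, 2015.

[7] A. Liebenau, N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. *JEMS* 26, 2024.

[8] L. Brown, A. Carter, M. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2004.

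[9] F. Ouimet. On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. arXiv:2010.05146.

[10] A. Teh, Y. Polyanskiy. Comparing Poisson and Gaussian channels. arXiv:2306.16735.

[11] M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[12] M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.

[13] A. Kemp, C. Kemp. An alternative derivation of the Hermite distribution. *Biometrika* 53, 1966.

[14] H. Steyn. On the multivariate Poisson normal distribution. *JASA* 71, 1976.

[15] J. Indritz. An inequality for Hermite polynomials. *Proc. AMS* 12, 1961.

[16] D. Karger, C. Stein. A new approach to the minimum cut problem. *JACM* 43, 1996.

[17] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica* 17, 2007.

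[18] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.

[19] A. Broder, A. Frieze, S. Suen, E. Upfal. Optimal construction of edge-disjoint paths in random graphs. *SIAM J. Comput.* 28, 1998.

[20] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.

[21] J. Niles-Weed, I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

[22] B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs with degrees $o(n^{1/2})$. *Combinatorica* 11, 1991.
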